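# Hysteresis and atoms in the heavy-traffic limit of a multiclass state-dependent queue

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobayashi, Miyazawa and Sakuma [9] study a single server queue whose renewal clocks run at speeds depending on the queue length. They conjecture that its heavy-traffic limit is a reflected diffusion, and that the limit of its stationary distributions needs no assumption to have a density. We consider the same queue with finitely many customer classes, served in order of arrival, under finite second moments. Both conclusions can fail with two classes.

The limit is governed by the function $w(u)$, equal to $u$ times the mean work of a customer who arrives when the scaled queue length is $u$. Under piecewise monotonicity and Lipschitz assumptions, we prove three results. First, the queue length is asymptotically a continuous function of the workload if and only if $w$ is increasing; otherwise it is not even tight in the Skorokhod topology. Second, we assume a landing condition on a deterministic delay equation, which holds for example when $w$ has at most one decreasing stretch. The limit is then a diffusion with hysteresis, although the speeds have no memory. Third, if the drift is also negative at infinity, we obtain the limit of the stationary distributions in closed form. It can have atoms and gaps. With one class, the results give the limits conjectured in [9].

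**Keywords:** multiclass queue, state-dependent speeds, heavy traffic, state space collapse, hysteresis, stationary distribution, delay equation.

## 1 Introduction

We study a single server queue whose arrivals and services come from renewal processes run at speeds that depend on the queue length. Such models describe congestion-dependent demand and the energy-saving control of a server [14].

For speeds with finitely many levels, Atar and Miyazawa [1] prove that the diffusion-scaled queue length converges to a reflected diffusion with discontinuous coefficients. Kobayashi, Miyazawa and Sakuma [9] allow general speeds. They compute the limit of the stationary distributions under a *density condition*, which requires every vague limit to have a density. They verify this condition for multi-level queues, and conjecture that it is superfluous and that the diffusion limit holds in general. State-dependent networks are treated in [11, 13, 15, 17]. These works have one customer class at each station, and [15] closes with the hope that its approach extends to multiclass models.

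When the speeds are constant, classes cause no difficulty at a first-come first-served (FCFS) server. The queue length is asymptotically a multiple of the workload, a property called state space collapse [3, 16].

State-dependent speeds change this. The customers in the system are those who arrived most recently, and their class mix was selected by the recent queue length. Suppose that a long queue attracts small jobs. Then a short queue of large jobs and a long queue of small jobs can both sustain themselves at the same workload. If instead a long queue attracts large jobs, the queue length can stick at a threshold while the workload moves freely. Both effects are described by the function $w$ of (2.3). Under the moment, heavy-traffic and regularity conditions (2.a)–(2.c), our results are as follows.

i) State space collapse holds if and only if $w$ is strictly increasing. This is also equivalent to tightness of the scaled queue length processes (Theorem 3.1).

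ii) Under the landing condition (2.d), the workload and queue length converge to a diffusion with hysteresis. The queue length follows an increasing branch of $w$, and jumps to another branch when that one ends (Theorem 3.2). Lemma 2.1 verifies (2.d) for several families, including all two-level queues.

iii) Under (2.d) and a negative drift condition, the long-run distributions of the queue length converge to an explicit law (Theorem 3.3). This law can have atoms, so the density condition can fail even with Poisson clocks, exponential work and constant service speed.

Hysteresis is familiar as a feature built into a model; see [7] for diffusions and [10] for a history-dependent $M/M/1$ queue in heavy traffic. Here it comes from a rule that reads only the current queue length. We know of no earlier heavy-traffic limit of this kind.

The proofs use two time scales, as in Bramson [3]. On the slow scale we treat the workload by the semimartingale decomposition of Daley and Miyazawa [6], following [1]. On the fast scale the queue length obeys a discontinuous version of the integral equation of Cooke and Yorke [5], who proved for Lipschitz nonlinearities that bounded solutions converge. Our energy for this equation is a Lyapunov functional in the tradition of [4, 12], and our compactness arguments are in the spirit of asymptotic pseudotrajectories [2]. In contrast with [3], the fast dynamics can have several equilibria at one workload. The main task is to determine which one the queue occupies.

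Section 2 sets up the model and the limit process, and Section 3 states the results. Section 4 analyzes the fast dynamics, and Section 5 proves the theorems. The Appendix concerns the landing condition.

## 2 Preliminaries and assumptions

We call a function on $\mathbb R_+$ *regular* if it is bounded and left-continuous, has right limits, and has finitely many discontinuities in each bounded interval. The letter $C$ denotes constants that do not depend on $n$.

### 2.1 Sequence of multiclass state-dependent queues

There are $J\ge1$ classes, one FCFS server and an unlimited buffer. Class $j$ has nominal inter-arrival times $T_{A,j}(k)$ and amounts of work $T_{S,j}(k)$, $k\ge1$.

**(2.a)** These $2J$ sequences are independent, and each consists of positive i.i.d. variables. The means are $\mathbb E[T_{A,j}]=1$ and $\mathbb E[T_{S,j}]=m_j$. The variances $\sigma_{A,j}^2$ and $\sigma_{S,j}^2$ are finite and not all zero.

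In the $n$-th system, let $L_j^{(n)}(t)$ be the number of class $j$ customers present, and put
$$L^{(n)}=\sum_jL^{(n)}_j,\qquad V^{(n)}=\sum_jm_jL^{(n)}_j .$$
We call these the queue length and the workload. Remark 5.1 compares $V^{(n)}$ with the actual unfinished work.

When $L^{(n)}=\ell$, the nominal residual arrival time $R^{(n)}_{e,j}$ of class $j$ decreases at speed $\lambda_j^{(n)}(\ell)>0$. When it reaches zero, a customer arrives and it is reset to the next $T_{A,j}(k)$. If $\ell\ge1$, the residual work $R_d^{(n)}$ of the customer in service decreases at speed $\mu^{(n)}(\ell)>0$. It is set to the next $T_{S,j}(k)$ when a class $j$ service starts, and it is zero when the system is empty. The value $\mu^{(n)}(0)$ does not affect the model and may be chosen freely. At simultaneous events, arrivals are handled first, in order of class.

The state $X^{(n)}(t)$ consists of the residuals and the ordered list of the classes present. It is a piecewise deterministic Markov process, and $X^{(n)}(0)$ is independent of the sequences in (2.a). For $J=1$ and $m_1=1$, this is the model of [9]. The scaled processes are
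$$\widehat L^{(n)}(t)=n^{-1/2}L^{(n)}(nt),\qquad \widehat V^{(n)}(t)=n^{-1/2}V^{(n)}(nt).$$

### 2.2 Heavy-traffic conditions

Put $b^{(n)}(\ell)=n^{1/2}\big(\sum_jm_j\lambda_j^{(n)}(\ell)-\mu^{(n)}(\ell)\big)$.

**(2.b)** There are regular functions $b,\lambda_1,\dots,\lambda_J$, with each $\lambda_j$ bounded away from zero, such that
$$\lim_{n\to\infty}\sup_{\ell\in\mathbb Z_+}\Big(\sum_j|\lambda_j^{(n)}(\ell)-\lambda_j(n^{-1/2}\ell)|+|b^{(n)}(\ell)-b(n^{-1/2}\ell)|\Big)=0. \tag{2.1}$$

We only consider $n$ so large that all speeds lie between two fixed positive constants. Define
$$\lambda=\sum_j\lambda_j,\qquad \mu=\sum_jm_j\lambda_j,\qquad \sigma^2=\sum_j\lambda_j\,(m_j^2\sigma_{A,j}^2+\sigma_{S,j}^2), \tag{2.2}$$
$$\Lambda(u)=\frac{\lambda(u)}{\mu(u)},\qquad w(u)=\frac{u}{\Lambda(u)}. \tag{2.3}$$
Thus $1/\Lambda(u)$ is the mean work of a customer arriving at scaled queue length $u$. It lies between $m_{\min}=\min_jm_j$ and $m_{\max}=\max_jm_j$.

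**(2.c)** Finitely many points divide $(0,\infty)$ into open intervals, on each of which $\Lambda$ is Lipschitz continuous and monotone (possibly constant), and $w$ is strictly monotone.

This condition holds if $J=1$. It also holds if the $\lambda_j$ are step functions with finitely many levels.

### 2.3 Equilibria and fluid paths

Let $\Lambda[u]$ be the closed interval with endpoints $\Lambda(u)$ and $\Lambda(u+)$. An *equilibrium* is a point of
$$\mathcal C=\{(u,z)\in\mathbb R_+^2;\ u\in z\Lambda[u]\}.$$
This set is the graph of $w$ with its jumps filled in by vertical segments. By (2.c), it is a simple curve made of finitely many pieces, along each of which $z$ is strictly monotone. In particular, there are finitely many equilibria at each workload $z$.

Starting from the origin, $\mathcal C$ consists of $N\ge1$ maximal ascending closed arcs, separated by $N-1$ descending arcs. We call the ascending arcs *branches*, and write the $i$-th as
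$$\{(q(z,i),z);\ z\in S_i\},\qquad S_i=[\underline z_i,\overline z_i]\cap\mathbb R_+,\qquad \underline z_1=0,\quad \overline z_N=\infty .$$
Each $q(\cdot,i)$ is continuous and nondecreasing. We have $N=1$ exactly when $w$ is strictly increasing.

The $2N-2$ endpoints of branches other than the origin are called *folds*. All other points of branches are called *stable*. For an equilibrium $(q,z)$ with $z>0$, the type is read from the sign of $w-z$ near $q$:

- at a stable point, it is negative on the left and positive on the right;
- at an upper fold, it is negative on both sides;
- at a lower fold, it is positive on both sides.

A fold is never an interior point of a vertical segment.

**Definition 2.1.** A *fluid path with workload* $z>0$ is a function $x:\mathbb R\to\mathbb R_+$ such that, for some measurable $r$,
$$x(t)=\int_{t-z}^tr(s)\,ds\quad\text{for all }t,\qquad r(t)\in\Lambda[x(t)]\quad\text{for a.e. }t. \tag{2.4}$$
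An *exit path* from a fold $(q,z)$ is a nonconstant fluid path with workload $z$ and $x(-\infty)=q$.

Lemma 4.1 will show that every exit path converges to an equilibrium other than its fold. The next condition asks that this equilibrium be stable and determined by the fold.

**(2.d)** (Landing condition) For each fold $(q,z)$ there is a stable point $(q',z)$, called its *landing point*, such that every exit path from $(q,z)$ has $x(+\infty)=q'$.

The proof of Lemma 4.4 produces an exit path from every fold that the limit process visits, so $q'$ is unique wherever it is used. The condition involves only $\Lambda$. To give criteria for it, define the potential
$$\Phi_z(u)=\frac{u^2}{2z}-\int_0^u\Lambda(v)\,dv,\qquad\text{so that}\qquad \Phi_z'(u)=\frac{\Lambda(u)}z\,(w(u)-z)\quad\text{a.e.} \tag{2.5}$$

**Lemma 2.1.** Assume (2.b) and (2.c). Then (2.d) holds in each of the following cases.

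(i) $N\le2$.

(ii) For each fold $(q,z)$, the component of $\{u\ge0;\ \Phi_z(u)\le\Phi_z(q)\}$ that contains $q$ contains at most one $u\ne q$ with $(u,z)\in\mathcal C$.

(iii) $\Lambda$ is nondecreasing on $(0,\infty)$, and no two folds have the same workload.

The proof is in Appendix A.1. The lemma covers every two-level queue, and every three-level queue whose folds have distinct workloads. In general the landing point need not be the nearest stable point; see Appendix A.2.

### 2.4 Diffusion with hysteresis

On a vertical segment, the queue length moves rapidly back and forth across a threshold, so the coefficients must be averaged. Let $f$ be regular, let $z\in S_i$, and write $\theta=q(z,i)$. If $z=0$ or $\Lambda$ is continuous at $\theta$, put $\bar f(z,i)=f(\theta)$. Otherwise put
$$\bar f(z,i)=(1-\alpha)f(\theta)+\alpha f(\theta+),$$
where $\alpha\in[0,1]$ is the unique solution of
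$$z\big[(1-\alpha)\lambda(\theta)+\alpha\lambda(\theta+)\big]=\theta\big[(1-\alpha)\mu(\theta)+\alpha\mu(\theta+)\big]. \tag{2.6}$$
We write $\bar b$ and $\bar\sigma^2$ for the averages of $b$ and $\sigma^2$.

Assume (2.d), and let $Z:[t_0,\infty)\to\mathbb R_+$ be continuous with $Z(t_0)=0$. Its *branch index* $I(\cdot)$ starts at $I(t_0)=1$ and stays constant until $(q(Z,I),Z)$ reaches a fold. It then switches to the index of the branch containing the landing point, and the rule is repeated. The switching times $\tau_1<\tau_2<\cdots$ do not accumulate, because $Z$ is continuous and landing points are not folds. Put
$$Q(t)=q(Z(t),I(t)).$$

**Definition 2.2.** The *diffusion with hysteresis* is the weak solution of
$$Z(t)=\int_0^t\bar b(Z(s),I(s))\,ds+\int_0^t\bar\sigma(Z(s),I(s))\,dW(s)+Y(t)\ge0. \tag{2.7}$$
Here $I$ is the branch index of $Z$, and $W$ is a standard Brownian motion. The process $Y$ is continuous and nondecreasing, starts at zero, and increases only when $Z=0$.

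Between switching times, (2.7) is a one-dimensional equation with bounded measurable coefficients and variance bounded away from zero. A change of scale and time turns it into a stopped, possibly reflecting, Brownian motion [8, Chapter 23]. Joining these pieces shows that $(Z,I)$ exists, is unique in law, and is strong Markov. For $N=1$, $Z$ is an ordinary reflected diffusion.

## 3 Main results

We say that the systems *start empty* if $L^{(n)}(0)=0$ and $n^{-1/2}R^{(n)}_{e,j}(0)\to0$ in probability for each $j$. The first theorem does not use the landing condition.

**Theorem 3.1.** Assume (2.a)–(2.c), and let the systems start empty. The following are equivalent.

(i) $w$ is strictly increasing.

(ii) There is a continuous function $\varphi$ such that $\sup_{t\le T}|\widehat L^{(n)}(t)-\varphi(\widehat V^{(n)}(t))|\to0$ in probability for every $T$.

(iii) The sequence $\widehat L^{(n)}(\cdot)$ is tight in the Skorokhod $J_1$ topology.

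The next theorem identifies the limit whether or not these properties hold.

**Theorem 3.2.** Assume (2.a)–(2.d), and let the systems start empty. Then
$$(\widehat V^{(n)},\widehat L^{(n)})\Rightarrow(Z,Q)\quad\text{in } D(\mathbb R_+,\mathbb R)\times L^1_{\rm loc}(\mathbb R_+),$$
where $(Z,I)$ is the diffusion with hysteresis and $Q=q(Z,I)$. If $N=1$, the convergence holds in $D(\mathbb R_+,\mathbb R^2)$.

For the long-run behavior we add a negative drift condition.

**(2.e)** $\limsup_{u\to\infty}b(u)<0$.

For $z\in S_i$, define
$$\psi_i(z)=\exp\Big(\int_{\underline z_i}^z\frac{2\bar b(y,i)}{\bar\sigma^2(y,i)}\,dy\Big),\qquad s_i(z)=\int_{\underline z_i}^z\frac{dy}{\psi_i(y)} .$$
When $N\ge2$, also define
$$G_i(y,z)=\begin{cases}s_1(\overline z_1)-s_1(y\vee z),& i=1,\\[2pt] s_i(y\wedge z)\,\big(1-s_i(y\vee z)/s_i(\overline z_i)\big),&1<i<N,\\[2pt] s_N(y\wedge z),& i=N.\end{cases}$$

For a fold $F$, let $z_F$ be its workload and $i(F)$ the branch of its landing point. Consider the following Markov chain on the folds. From $F$, with $i=i(F)$, it moves to the upper fold of branch $i$ with probability $s_i(z_F)/s_i(\overline z_i)$, and to the lower fold of branch $i$ otherwise. This probability is read as $1$ for $i=1$ and as $0$ for $i=N$.

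Repeated moves to lower folds strictly decrease the workload, so they eventually lead to branch 1. Hence the chain has a unique stationary distribution $\kappa$. Put
$$g_i(z)=\frac{\psi_i(z)}{C_0\,\bar\sigma^2(z,i)}\sum_{F:\,i(F)=i}\kappa(F)\,G_i(z_F,z),\qquad z\in S_i, \tag{3.1}$$
where the sum is replaced by $1$ if $N=1$. Under (2.e) these functions are integrable, and we choose $C_0$ so that their integrals add up to one. Define the probability measure $\nu$ by
$$\int f\,d\nu=\sum_{i=1}^N\int_{S_i}f(q(z,i))\,g_i(z)\,dz. \tag{3.2}$$

**Theorem 3.3.** Assume (2.a)–(2.e). For every bounded continuous $f$,
$$\lim_{n\to\infty}\ \sup_\xi\ \limsup_{T\to\infty}\Big|\frac1T\int_0^T\mathbb E_\xi\big[f(\widehat L^{(n)}(t))\big]dt-\int f\,d\nu\Big|=0, \tag{3.3}$$
where $\xi$ ranges over the initial states. In particular, if $\nu^{(n)}$ is the law of $n^{-1/2}L^{(n)}$ under any stationary distribution of $X^{(n)}$, then $\nu^{(n)}$ converges weakly to $\nu$.

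We use time averages so that no irreducibility assumption is needed. A change of variables in (3.2) gives the shape of the limit.

**Corollary 3.1.** Assume (2.a)–(2.e). If $\theta>0$, $\Lambda(\theta+)<\Lambda(\theta)$, and the vertical segment at $\theta$ lies in branch $i$, then
$$\nu(\{\theta\})=\int_{w(\theta)}^{w(\theta+)}g_i(z)\,dz .$$
Away from these points, $\nu$ has a density. It equals $g_i(w(u))\,w'(u)$ where $(u,w(u))$ lies in branch $i$, and it vanishes on every interval on which $w$ decreases. If $N=1$, every downward jump of $\Lambda$ in $(0,\infty)$ carries a positive atom.

**Remark 3.1.** Let $J=1$ and $m_1=1$. Then $w(u)=u$, conditions (2.c) and (2.d) are automatic, and (2.b) follows from condition (2.f) of [9]. Theorem 3.2 gives the process limit conjectured in [9, Remark 3.3]. Theorem 3.3 gives the limiting density
$$\frac1{C_0\,\sigma^2(u)}\exp\Big(\int_0^u\frac{2b(v)}{\sigma^2(v)}\,dv\Big).$$
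This is the sufficiency part of [9, Theorem 3.2], without the density condition and without third moments.

**Remark 3.2.** Consider two levels separated by $\theta$. Let $\Lambda_k,b_k,\sigma_k^2$ be the values on level $k$, with $b_2<0$, and put $z_k=\theta/\Lambda_k$ and $\beta_k=2b_k/\sigma_k^2$.

If $z_1<z_2$, then $Q=\theta$ whenever $Z\in[z_1,z_2]$, and $\nu$ has an atom at $\theta$.

If $z_1>z_2$, then $Q=\Lambda_IZ$. The index $I$ switches to $2$ when $Z$ rises to $z_1$, and returns to $1$ only when $Z$ falls to $z_2$. Up to a common factor,
$$g_1(z)=\frac1{\sigma_1^2}\int_{z\vee z_2}^{z_1}e^{\beta_1(z-y)}dy,\qquad g_2(z)=\frac1{\sigma_2^2}\int_{z_2}^{z\wedge z_1}e^{\beta_2(z-y)}dy .$$
The density of $\nu$ then tends to zero on both sides of $\theta$.

The single-class model lies exactly on the boundary $z_1=z_2$ between these regimes.

For a concrete case, take $(m_1,m_2)=(1,3)$ and $\mu^{(n)}\equiv1+n^{-1/2}$. Let the arrival speeds be $(5/8,1/8)$ below the threshold and $(1/4,1/4)$ above it. Then $Q=\theta$ for $Z\in[4\theta/3,2\theta]$. If the two pairs are exchanged, $Q$ jumps from $\theta$ up to $3\theta/2$ and from $\theta$ down to $2\theta/3$.

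**Remark 3.3.** We do not identify the limit when (2.d) fails, nor do we show that (2.d) is generic beyond the cases of Lemma 2.1. The proofs also use that the speeds depend on the total queue length only.

## 4 Fast dynamics of the queue length

This section is deterministic, and (2.b) and (2.c) are assumed throughout. We first study fluid paths. We then show that approximate solutions of (2.4) with a slowly varying workload follow the rule of Section 2.4.

### 4.1 Energy and stability

**Lemma 4.1.** Let $x$ be a fluid path with workload $z$. Then $x(\pm\infty)$ exist, and $(x(\pm\infty),z)\in\mathcal C$. Put $q=x(-\infty)$. If $q/z$ is not an interior point of $\Lambda[q]$, then $\Phi_z(x(t))\le\Phi_z(q)$ for all $t$, and $\Phi_z(x(+\infty))<\Phi_z(q)$ unless $x$ is constant.

*Proof.* The path is bounded and Lipschitz, and $x'(t)=r(t)-r(t-z)$ a.e. Define
$$E(t)=\frac12\int_{t-z}^tr(s)^2ds-\int_0^{x(t)}\Lambda(v)\,dv=\Phi_z(x(t))+\frac12\int_{t-z}^t\Big(r(s)-\frac{x(t)}z\Big)^2ds. \tag{4.1}$$
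The derivative of $\int_0^{x(t)}\Lambda(v)\,dv$ is $r(t)x'(t)$ a.e. This is the chain rule where $\Lambda$ is continuous at $x(t)$, and both sides vanish a.e. on the remaining finitely many level sets of $x$. Therefore
$$E'(t)=\tfrac12\big(r(t)^2-r(t-z)^2\big)-r(t)\big(r(t)-r(t-z)\big)=-\tfrac12x'(t)^2\quad\text{a.e.} \tag{4.2}$$

Since $E$ is bounded, $x'$ is square integrable. Hence the oscillation of $x$ on $[t-z,t]$ tends to zero as $|t|\to\infty$. By (2.4), every limit point $u$ of $x$ at $\pm\infty$ satisfies $u\in z\Lambda[u]$. There are finitely many such $u$, and each of the two limit sets is connected. So both limits exist.

Now suppose that $q/z$ is an endpoint of $\Lambda[q]$. As $t\to-\infty$, the function $r-q/z$ on $[t-z,t]$ is bounded on one side by $o(1)$ and has integral $o(1)$. It therefore tends to zero in $L^1$ and, being bounded, in $L^2$. Thus $E(-\infty)=\Phi_z(q)$, and the remaining claims follow from (4.1) and (4.2). ∎

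**Lemma 4.2.** Let $(q,z)$ be stable, with $z>0$. The only fluid path with workload $z$ and $x(-\infty)=q$ is the constant one.

*Proof.* By (2.5), $q$ is a strict local minimum of $\Phi_z$. If $q/z$ is not interior to $\Lambda[q]$, the claim follows from Lemma 4.1 and the continuity of $x$.

Otherwise $\Lambda(q+)<q/z<\Lambda(q)$. In this case $r$ need not converge at $-\infty$, so we argue directly. Choose $\delta>0$ such that $\Lambda$ is monotone and $\gamma$-Lipschitz on each of $[q-\delta,q)$ and $(q,q+\delta]$, with $z\Lambda>q$ on the first interval and $z\Lambda<q$ on the second. Let $T$ be any time such that $|x-q|\le\delta$ on $(-\infty,T]$. Put $y=x-q$, and suppose that $y^*=\sup_{t\le T}y(t)>0$.

Take $t\le T$ with $y(t)>0$. The function $y$ cannot be positive on all of $[t-z,t]$, since (2.4) would then give $x(t)<q$. So there is $s\in[t-z,t)$ with $y(s)=0$ and $y>0$ on $(s,t]$. Before time $T$ we have $r\ge\inf_{(q,q+y^*]}\Lambda$ a.e. Hence
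$$y'\le\Lambda(q+y)-\inf_{(q,q+y^*]}\Lambda\qquad\text{a.e. on }(s,t).$$

If $\Lambda$ is nondecreasing on $(q,q+\delta]$, then $y'\le\gamma y$, which forces $y(t)=0$. If it is nonincreasing, then $y'\le\gamma(y^*-y)$, so $y(t)\le(1-e^{-\gamma z})y^*$ for every such $t$. Both conclusions contradict $y^*>0$.

The symmetric argument gives $y\ge0$, so $x=q$ on $(-\infty,T]$. Consequently $|x-q|$ never reaches $\delta$, and $x\equiv q$. ∎

### 4.2 Following a branch and leaving a fold

Let $x_n$ and $z_n$ be nonnegative functions on $\mathbb R_+$, right-continuous with left limits, that satisfy the following.

**(P1)** $x_n\le Cz_n$, and $z_n$ converges locally uniformly to a continuous function $Z$.

**(P2)** There are $a_n(t)\in[0,t]$ such that, uniformly on compact subsets of $(0,\infty)$,
$$x_n(t)-n^{1/2}\int_{t-a_n(t)}^t\lambda(x_n(s))\,ds\to0,\qquad z_n(t)-n^{1/2}\int_{t-a_n(t)}^t\mu(x_n(s))\,ds\to0 .$$

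We call $[t-a_n(t),t]$ the *window* at $t$. Introduce the clock $c_n(t)=n^{1/2}\int_0^t\mu(x_n(s))\,ds$. The *magnification* of $x_n$ at a time $t_n$ is
$$\widetilde x_n(v)=x_n\big(c_n^{-1}(c_n(t_n)+v)\big),\qquad v\ge-c_n(t_n).$$

**Lemma 4.3.** Assume (P1) and (P2). If $t_n\to t>0$ and $z=Z(t)>0$, then every subsequence of $\widetilde x_n$ has a further subsequence that converges locally uniformly on $\mathbb R$ to a fluid path with workload $z$.

*Proof.* A bounded range of $v$ corresponds to times within $O(n^{-1/2})$ of $t_n$. By the second relation in (P2), windows at such times have length $z+o(1)$ on the clock $c_n$. The first relation then reads
$$\widetilde x_n(v)=\int_{v-z}^v\Lambda(\widetilde x_n(s))\,ds+o(1),$$
locally uniformly in $v$. Along a subsequence, $\Lambda(\widetilde x_n)$ has a weak-$*$ limit $r$. Then $\widetilde x_n$ converges locally uniformly to $x(v)=\int_{v-z}^vr(s)\,ds$. For each $s$, all limit points of $\Lambda(\widetilde x_n(s))$ lie in the interval $\Lambda[x(s)]$. Hence so does $r(s)$, for a.e. $s$. ∎

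Fix $t_0\ge0$ with $Z(t_0)=0$. Define $I$, $Q$ and $\tau_k$ as in Section 2.4, and put $\tau_0=t_0$. If (2.d) is not assumed, they are defined only up to $\tau_1$. We need one more property.

**(P3)** Every level set of $Z$ has Lebesgue measure zero. For each finite $\tau_k$ with $k\ge1$, and each $\eta>0$, the function $Z-Z(\tau_k)$ takes both signs on $(\tau_k,\tau_k+\eta)$.

**Lemma 4.4.** Assume (P1)–(P3).

(i) $x_n\to Q$ uniformly on compact subsets of $[t_0,\tau_1)$. If $\tau_1<\infty$, there is $\delta_0>0$, depending only on $\Lambda$, such that the oscillation of $x_n$ on any fixed neighborhood of $\tau_1$ is at least $\delta_0$ for all large $n$.

(ii) Under (2.d), $x_n\to Q$ uniformly on compact subsets of $[t_0,\infty)\setminus\{\tau_1,\tau_2,\dots\}$.

*Proof.* *Step 1: following a branch.* Let $s_n\to s<t^*$, and suppose that $(q(Z(t),i),Z(t))$ is stable for all $t\in[s,t^*]$. Assume one of the following:

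- (a) $s_n=s=t_0$ and $i=1$;
- (b) $s>t_0$, and the magnifications at $s_n$ converge locally uniformly to the constant $q(Z(s),i)$.

We claim that $d_n(t)=|x_n(t)-q(Z(t),i)|$ tends to zero uniformly on $[s_n,t^*]$.

By compactness, for all small $\delta>0$ and all $t\in[s,t^*]$, no other equilibrium at workload $Z(t)$ is within distance $\delta$ of $q(Z(t),i)$. If the claim fails, then for some such $\delta$, along a subsequence,
$$t_n=\inf\{t\ge s_n;\ d_n(t)\ge\delta\}\le t^*,\qquad t_n\to t.$$
By right-continuity, $d_n(t_n)\ge\delta$. By (P1), this forces $Z(t)>0$.

Moreover, $c_n(t_n)-c_n(s_n)\to\infty$. In case (a) this holds because $t>t_0$, and in case (b) it follows from the assumed convergence. Lemma 4.3 at $t_n$ now gives a fluid path $x$ with workload $Z(t)$ such that
$$|x(v)-q(Z(t),i)|\le\delta\quad(v<0),\qquad |x(0)-q(Z(t),i)|\ge\delta .$$
By Lemma 4.1 and the choice of $\delta$, we have $x(-\infty)=q(Z(t),i)$. This contradicts Lemma 4.2, so the claim holds. Case (a) proves the first part of (i).

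*Step 2: leaving a fold.* Suppose that $\tau=\tau_k<\infty$ and that $x_n\to Q$ uniformly on compact subsets of $(\tau_{k-1},\tau)$. Let $(q,z)$ be the fold reached at $\tau$. We treat an upper fold; a lower fold is symmetric.

Choose $\delta>0$ so that $(q,z)$ is the only equilibrium in $[q-\delta,q+\delta]\times[z,\infty)$. Fix $t'\in(\tau_{k-1},\tau)$ such that $|Q-q|<\delta/4$ on $[t',\tau)$, and put
$$t_n=\inf\{t\ge t';\ |x_n(t)-q|\ge\delta\}.$$
The assumed convergence gives $\liminf t_n\ge\tau$.

Suppose that $\limsup t_n>\tau$. By (P3), there is $t\in(\tau,\limsup t_n)$ with $Z(t)>z$. Magnifying at $t$ along a suitable subsequence gives a fluid path with workload $Z(t)$ and values in $[q-\delta,q+\delta]$. This contradicts Lemma 4.1, since that interval contains no equilibrium at workload $Z(t)$.

Hence $t_n\to\tau$. For $k=1$, this completes the proof of (i), with $\delta_0=\delta/2$.

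*Step 3: landing.* Given any subsequence, pass to a further one along which the magnifications $\widetilde x_n$ at $t_n$ converge to a fluid path $x$ with workload $z$. Then $|x-q|\le\delta$ on $(-\infty,0)$ and $|x(0)-q|\ge\delta$. By Lemma 4.1, $x$ is an exit path from $(q,z)$. By (2.d), $x(+\infty)=q'$, where $(q',z)$ is the landing point.

Choose $v_n\to\infty$ so slowly that $v_n=o(n^{1/2})$ and $\sup_{[0,2v_n]}|\widetilde x_n-x|\to0$. Put $s_n=c_n^{-1}(c_n(t_n)+v_n)$. Then $s_n\to\tau$, and the magnifications at $s_n$ converge locally uniformly to $q'$.

Step 1(b) gives $x_n\to Q$ uniformly on compact subsets of $(\tau_k,\tau_{k+1})$ along this subsequence. Since the first subsequence was arbitrary, the whole sequence converges. Induction on $k$ proves (ii). ∎

### 4.3 Averaging at a threshold

**Lemma 4.5.** Assume (2.d) and (P1)–(P3). For every regular $f$ and every $t\ge t_0$,
$$\int_{t_0}^tf(x_n(s))\,ds\to\int_{t_0}^t\bar f(Z(s),I(s))\,ds .$$

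*Proof.* Let $O$ be the set of non-switching times at which $(Q,Z)$ is an interior point of a vertical segment. This set is open.

At a non-switching time outside $O$, the equality $Q(s)=u$ implies $Z(s)\in\{w(u),w(u+)\}$. By (P3), for a.e. $s\notin O$ the point $Q(s)$ is therefore a continuity point of both $f$ and $\Lambda$. At these times Lemma 4.4 gives $f(x_n(s))\to\bar f(Z(s),I(s))$.

Now let $[t_1,t_2]\subset O$. On this interval $Q$ equals a constant $\theta$, and $x_n\to\theta$ uniformly. Let $\alpha(\cdot)$ be a weak-$*$ limit point of $1(x_n>\theta)$ on $[t_1,t_2]$. Along the corresponding subsequence, for every regular $g$,
$$g(x_n)\to(1-\alpha)g(\theta)+\alpha g(\theta+)\quad\text{weak-}*. \tag{4.3}$$

Put $h_n=Z\lambda(x_n)-\theta\mu(x_n)$. By (P2), the windows at times $t\in[t_1,t_2]$ have lengths between two positive multiples of $n^{-1/2}$. Also, uniformly in such $t$,
$$\int_{t-a_n(t)}^th_n(s)\,ds=n^{-1/2}\big(Z(t)x_n(t)-\theta z_n(t)+o(1)\big)=o(n^{-1/2}).$$
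Any subinterval of $[t_1,t_2]$ can be tiled from its right end by $O(n^{1/2})$ consecutive windows, up to a piece of length $O(n^{-1/2})$. Hence $h_n\to0$ weak-$*$.

By (4.3), $\alpha(s)$ solves (2.6) with $z=Z(s)$ for a.e. $s$. This determines $\alpha$, so (4.3) holds along the whole sequence. Taking $g=f$ finishes the proof. ∎

## 5 Proofs of the main results

We omit the superscript $(n)$ from processes. A hat always denotes the scaling $n^{-1/2}(\cdot)(nt)$.

### 5.1 Semimartingale decomposition and limit points

Let $N_{e,j}(t)$ and $N_{s,j}(t)$ count the class $j$ arrivals and service starts in $(0,t]$. Define
$$M_{e,j}(t)=\sum_{k\le N_{e,j}(t)}(1-T_{A,j}(k)),\qquad M_{s,j}(t)=\sum_{k\le N_{s,j}(t)}(T_{S,j}(k)-m_j),$$
and put $M=\sum_j(m_jM_{e,j}+M_{s,j})$.

The motion between events is deterministic, and the state just before an event determines which new variables are drawn. So the counting processes are predictable in the filtration of $X$. The new variables are independent of each other and of the strict past. As in [1, Lemma 3.1], $M$ is therefore a square integrable martingale with
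$$\langle M\rangle=\sum_j\big(m_j^2\sigma_{A,j}^2N_{e,j}+\sigma_{S,j}^2N_{s,j}\big). \tag{5.1}$$

The dynamics of the residuals give
$$N_{e,j}(t)=\int_0^t\lambda_j^{(n)}(L(s))\,ds+R_{e,j}(t)-R_{e,j}(0)+M_{e,j}(t), \tag{5.2}$$
$$R_d(t)=R_d(0)+\sum_j\big(m_jN_{s,j}(t)+M_{s,j}(t)\big)-\int_0^t\mu^{(n)}(L(s))1(L(s)>0)\,ds .$$
Let $V^\circ$ be the sum of the mean works of the waiting customers, so that $0\le V-V^\circ\le m_{\max}$. Its increments are those of $\sum_jm_j(N_{e,j}-N_{s,j})$. Hence $U=V^\circ+R_d-\sum_jm_jR_{e,j}$ satisfies
$$U(t)=U(0)+n^{-1/2}\int_0^tb^{(n)}(L(s))\,ds+\mu^{(n)}(0)\int_0^t1(L(s)=0)\,ds+M(t). \tag{5.3}$$

We allow the following initial conditions, which include starting empty.

**(5.a)** The sequence $\widehat L(0)$ is tight, and $n^{-1/2}\big(R_d(0)+\sum_jR_{e,j}(0)\big)\to0$ in probability.

**Lemma 5.1.** Assume (2.a), (2.b) and (5.a). Every subsequence has a further subsequence that can be realized on one probability space so that (P1) and (P2) hold almost surely for $x_n=\widehat L$ and $z_n=\widehat V$. Moreover,
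$$Z=Z(0)+B+M^*+Y,\qquad B(t)=\lim_n\int_0^tb(\widehat L(s))\,ds, \tag{5.4}$$
where $M^*$ is a continuous martingale with
$$\langle M^*\rangle(t)=\lim_n\int_0^t\sigma^2(\widehat L(s))\,ds,$$
and $Y$ is continuous, nondecreasing, and increases only when $Z=0$.

*Proof.* Fix $T$. Unless stated otherwise, error terms below are uniform on $[0,T]$ and are understood in probability.

Since the speeds are bounded, there is $C_T$ such that all counts at time $nT$ are at most $C_Tn$ with probability tending to one. By (2.a), the largest of the first $C_Tn$ terms of each sequence is $o(n^{1/2})$. With (5.a), the scaled residuals therefore vanish. By Donsker's theorem, the scaled martingales are stochastically bounded.

Now (5.3) and (2.1) give
$$\widehat V(t)=\widehat V(0)+\int_0^tb(\widehat L(s))\,ds+\widehat M(t)+o(1)+Y_n(t),$$
where $Y_n(t)=n^{1/2}\mu^{(n)}(0)\int_0^t1(\widehat V(s)=0)\,ds$. Thus $(\widehat V,Y_n)$ is the image of the other terms under the one-dimensional reflection map. In particular, $\widehat V$ and $\widehat L\le\widehat V/m_{\min}$ are stochastically bounded.

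By (5.2),
$$n^{-1}N_{e,j}(nt)=\int_0^t\lambda_j(\widehat L(s))\,ds+o(1).$$
The same holds for $N_{s,j}$, because $|N_{e,j}(t)-N_{s,j}(t)|\le L(0)+L(t)$. These time changes are asymptotically Lipschitz, so Donsker's theorem shows that $\widehat M_{e,j}$ and $\widehat M_{s,j}$ are $C$-tight. Hence so are $\widehat V$ and $Y_n$. By (5.1), $\langle\widehat M\rangle(t)=\int_0^t\sigma^2(\widehat L(s))\,ds+o(1)$.

Pass to a subsequence along which these processes and the two integrals converge jointly in law. Continuity of the reflection map gives (5.4) and the properties of $Y$.

To identify $M^*$, stop $\widehat M$ when some count first exceeds $C_Tn$. The stopped process is bounded by a fixed linear combination of scaled maxima of centered random walks over $C_Tn+1$ steps. The squares of these maxima are uniformly integrable: split each step into a bounded part and a part of small variance, and apply Doob's inequality. So the martingale properties of $\widehat M$ and $\widehat M^2-\langle\widehat M\rangle$ pass to the limit, in the filtration generated by the limit processes.

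It remains to prove (P2), which is where FCFS is used. Let $na_n(t)$ be the time that the customer in service at time $nt$ has spent in the system. Put $a_n(t)=t$ if this customer was present initially, and $a_n(t)=0$ if the system is empty. All later arrivals are still present, so
$$L_j(nt)\ge N_{e,j}(nt)-N_{e,j}(nt-na_n(t)). \tag{5.5}$$
By (5.2) and the lower bound on the speeds, $\sup_{t\le T}n^{1/2}a_n(t)$ is stochastically bounded.

Hence, for each $\eta>0$, with probability tending to one no initial customer remains at time $n\eta$. From then on, the two sides of (5.5) differ by at most one. Using (5.2), (2.1) and the $C$-tightness of $\widehat M_{e,j}$, we get
$$\widehat L_j(t)=n^{1/2}\int_{t-a_n(t)}^t\lambda_j(\widehat L(s))\,ds+o(1)\qquad\text{uniformly on }[\eta,T].$$
Summing over $j$ with weights $1$ and $m_j$ gives (P2) in probability.

Finally, apply Skorokhod's representation to the convergent processes together with the suprema of the errors in (P2) over $[1/k,k]$, $k\ge1$. The transfer theorem lets us carry the whole systems along [8, Theorems 4.30 and 6.10]. ∎

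**Lemma 5.2.** Any limit $Z$ in Lemma 5.1 has the following properties.

(i) Almost surely, all its level sets have Lebesgue measure zero. If $\tau$ is a stopping time, then almost surely on $\{\tau<\infty,\ Z(\tau)>0\}$ the process $Z-Z(\tau)$ takes both signs immediately after $\tau$.

(ii) If $Z(0)=0$, the hitting time of each level $y>0$ has finite mean.

(iii) Under (2.e), the conditional mean time to reach zero after a finite stopping time $\tau$ is at most $CZ(\tau)$.

*Proof.* The process $B$ is Lipschitz, and the derivative of $\langle M^*\rangle$ lies between two positive constants. The occupation time formula gives the first claim in (i). The second follows from the law of the iterated logarithm, because $M^*$ is a time-changed Brownian motion and $Y$ is constant near $\tau$.

For (ii), choose $\gamma$ so large that the drift of $e^{\gamma Z}$ is at least one. The reflection term is nonnegative, so the mean hitting time is at most $e^{\gamma y}$.

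For (iii), choose $y,\delta>0$ such that $b\le-\delta$ on $[y/m_{\max},\infty)$. Since $\widehat L\ge\widehat V/m_{\max}$, we have $B'\le-\delta$ a.e. on $\{Z>y\}$. Let $g(0)=0$ and $g'(z)=e^{\gamma(y-z)^+}$. For large $\gamma$, the Itô–Tanaka formula shows that $g(Z)$ has drift at most $-\delta$ until $Z$ reaches zero. The conditional mean time is therefore at most $g(Z(\tau))/\delta$. ∎

### 5.2 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Take a subsequence as in Lemma 5.1. Here $Z(0)=0$, and (P3) holds almost surely with $t_0=0$, by Lemma 5.2(i).

If (i) holds, then $N=1$ and $\tau_1=\infty$. Lemma 4.4(i) gives $\widehat L-q(\widehat V,1)\to0$ locally uniformly. Every subsequence contains such a further subsequence, so (ii) follows. Next, (ii) implies (iii), because $\widehat V$ is $C$-tight.

Suppose that (i) fails. Then $N\ge2$, and $\tau_1<\infty$ almost surely by Lemma 5.2(ii). By the oscillation bound in Lemma 4.4(i), $\widehat L$ is not $C$-tight. Its jumps have size at most $Jn^{-1/2}$, so tightness in the $J_1$ topology would imply $C$-tightness. Thus (iii) fails. ∎

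*Proof of Theorem 3.2.* We argue under (5.a), since that generality is needed below. Take a subsequence as in Lemma 5.1. Let $t_0$ be the first zero of $Z$, and suppose that it is almost surely finite. By Lemma 5.2(i), (P3) holds.

Lemma 4.5 with $f=b$ and $f=\sigma^2$ gives, for $t\ge t_0$,
$$B(t)-B(t_0)=\int_{t_0}^t\bar b(Z,I)\,ds,\qquad \langle M^*\rangle(t)-\langle M^*\rangle(t_0)=\int_{t_0}^t\bar\sigma^2(Z,I)\,ds .$$
By Lévy's characterization, $W(t)=\int_{t_0}^{t_0+t}\bar\sigma(Z,I)^{-1}dM^*$ is a Brownian motion. Together with Lemma 4.4(ii), this shows:
$$(Z,I)(t_0+\cdot)\text{ solves (2.7), and }\widehat L(t)\to Q(t)\text{ at all non-switching times }t\ge t_0. \tag{5.6}$$

If the systems start empty, then $t_0=0$. By (P1) and bounded convergence, $\widehat L\to Q$ in $L^1_{\rm loc}$. If $N=1$, the convergence is locally uniform. The solution of (2.7) is unique in law, so the whole sequence converges in distribution. ∎

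**Remark 5.1.** Apart from the customer in service, the actual unfinished work differs from $V$ by increments of centered random walks over $O(n^{1/2})$ steps. By Donsker's theorem, the difference is $o(n^{1/2})$ in probability, uniformly on $[0,nT]$. So Theorems 3.1 and 3.2 also hold with the actual unfinished work in place of $V$.

### 5.3 Proof of Theorem 3.3

*Step 1: a uniform moment bound.* We show that, for all large $n$ and every initial state $\xi$,
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E_\xi\Big[n^{-1/2}L(s)+R_d(s)+\sum_jR_{e,j}(s)\Big]ds\le C, \tag{5.7}$$
where $C$ does not depend on $\xi$.

Since the speeds are bounded, all counting processes have means at most $C(1+t)$. Pathwise,
$$R_{e,j}(t)^2=R_{e,j}(0)^2+\sum_{k\le N_{e,j}(t)}T_{A,j}(k)^2-2\int_0^t\lambda_j^{(n)}(L(s))R_{e,j}(s)\,ds .$$
Wald's identity and the lower bound on the speeds give the bound for $R_{e,j}$ in (5.7). The same argument applies to $R_d$, which vanishes when the server is idle.

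Next apply the function $u\mapsto(u^+)^2$ to (5.3). At jumps we use
$$((u+h)^+)^2\le(u^+)^2+2u^+h+h^2 .$$
The idleness term contributes nothing, since $U\le0$ when $L=0$. The integral of $U^+(s-)$ against $M$ is a martingale, since $\sup_{s\le t}|U(s)|$ and $M(t)$ are square integrable. Hence
$$0\le(U(0)^+)^2+2n^{-1/2}\int_0^t\mathbb E_\xi\big[U(s)^+b^{(n)}(L(s))\big]ds+C(1+t).$$

By (2.1) and (2.e), there is $\delta>0$ such that $b^{(n)}(\ell)\le-\delta+C\,1(\ell\le Cn^{1/2})$ for large $n$. On the event $\{L\le Cn^{1/2}\}$, we have $U^+\le m_{\max}Cn^{1/2}+R_d$. It follows that the upper time average of $\mathbb E_\xi[U^+]$ is at most $Cn^{1/2}$. Finally,
$$L\le1+\Big(U^++\sum_jm_jR_{e,j}\Big)\Big/m_{\min},$$
which proves (5.7).

*Step 2: the long-run law of the limit.* The diffusion with hysteresis regenerates whenever $Z$ returns to zero after visiting level one, because $Z=0$ implies $I=1$. By Theorem 3.2, Lemma 5.2 applies to it, so the cycles have finite mean. Thus $(Z,I)$ has a long-run occupation law. We compute it from the classical formulas for one-dimensional diffusions [8, Chapter 23].

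If $N=1$, this law is the normalized speed measure, whose density is $g_1$.

If $N\ge2$, the successive folds form the Markov chain of Section 3, since $s_i$ is a scale function on branch $i$. After a fold $F$ with $i(F)=i$, the mean time spent in $dz$ before the next switch is
$$G_i(z_F,z)\,\frac{2\psi_i(z)}{\bar\sigma^2(z,i)}\,dz .$$
Averaging over $\kappa$ and normalizing gives (3.1).

In both cases, the solution of (2.7) satisfies
$$\lim_{t\to\infty}\frac1t\int_0^t\mathbb E[f(Q(s))]\,ds=\int f\,d\nu. \tag{5.8}$$

*Step 3: interchange of limits.* Suppose that (3.3) fails. Then, along a subsequence, there are $\varepsilon>0$, states $\xi_n$ and times $T_n\to\infty$ such that:

- the absolute value in (3.3), at $\xi_n$ and $T_n$, is at least $\varepsilon$;
- the average in (5.7), at $\xi_n$ and $t=nT_n$, is at most $C+1$.

Start the $n$-th system from the distribution
$$\frac1{T_n}\int_0^{T_n}\mathbb P_{\xi_n}\big(X(nt)\in\cdot\,\big)\,dt .$$
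Then (5.a) holds, and $|\mathbb E f(\widehat L(0))-\int f\,d\nu|\ge\varepsilon$. Also, for each $s\ge0$,
$$|\mathbb Ef(\widehat L(s))-\mathbb Ef(\widehat L(0))|\le2\|f\|_\infty\,s/T_n .$$

Pass to a subsequence as in Lemma 5.1. The first zero $t_0$ of $Z$ is finite by Lemma 5.2(iii), so (5.6) applies. The integrals of $f(\widehat L)$ over $[0,t]$ and over $[t_0,t_0+t]$ differ by at most $2\|f\|_\infty(t_0\wedge t)$. Therefore, for every $t>0$,
$$\limsup_n\Big|\mathbb Ef(\widehat L(0))-\frac1t\int_0^t\mathbb E[f(Q(t_0+s))]\,ds\Big|\le\frac{2\|f\|_\infty\,\mathbb E[t_0\wedge t]}t .$$
The right side vanishes as $t\to\infty$. By (5.8), $\mathbb Ef(\widehat L(0))\to\int f\,d\nu$, a contradiction. This proves (3.3).

For a stationary distribution, integrate the time average in (3.3) over $\xi$. The result is $\int f\,d\nu^{(n)}$ for every $T$. Fatou's lemma for bounded functions then gives $\int f\,d\nu^{(n)}\to\int f\,d\nu$. ∎

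## Appendix

### A.1 Proof of Lemma 2.1

If $N=1$, there are no folds. If $N=2$, there is exactly one other equilibrium at the workload of each fold. So (i) is a special case of (ii).

For (ii), the component in question is a compact interval. By (2.5), $\Phi_z$ is strictly monotone near $q$, so its minimum over the component is smaller than $\Phi_z(q)$. Since $\Phi_z$ decreases near zero, the minimum is attained at an interior point $q'$. By (2.5) and (2.c), $w-z$ changes from negative to positive at $q'$. Thus $(q',z)$ is stable.

By Lemma 4.1, an exit path stays in the component and converges to an equilibrium other than $q$. Its limit must be $q'$.

For (iii), let $(q,z)$ be an upper fold, and let $q'$ be the smallest $u>q$ with $(u,z)\in\mathcal C$. Then $w<z$ on $(q,q')$. Since $(q',z)$ is not a fold, it is stable.

Let $x$ be an exit path, and let $u$ be slightly larger than $q'$, so that $z\Lambda(u)<u$. If $x$ first reached $u$ at time $t$, the monotonicity of $\Lambda$ and (2.4) would give $x(t)\le z\Lambda(u)<u$. Likewise, $x$ cannot reach a point $u$ slightly smaller than $q$, where $z\Lambda(u)>u$. So $x$ stays in $[q,q']$, and Lemma 4.1 gives $x(+\infty)=q'$.

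A lower fold is treated symmetrically, using the largest equilibrium below $q$. ∎

### A.2 An exit path that skips a stable point

Let $\Lambda$ take the values $1,5,3,6$ on $(0,1]$, $(1,2]$, $(2,3.1]$, $(3.1,\infty)$, respectively. Two classes with $m_1<1/6$ and $m_2>1$ realize this function with $\mu\equiv1$. At workload $z=1$ the equilibria are $u=1,3,3.1,6$. The first is a fold, and $3$ and $6$ are stable.

Consider an exit path from this fold. Since $r\ge1$, we have $x\ge1$. Before $x$ first reaches $2$, we have $r\le5$, and $x'(t)=5-r(t-1)\ge0$ wherever $x>1$. The path cannot lie in $(1,2)$ on a whole half-line, because (2.4) would give $x=5$. So, after a time shift, $x=r=1$ on $(-\infty,0]$ and $x>1$ just after time $0$.

The path then rises with slope $4$ until time $1/4$, and with slope $2$ until it reaches $3.1$ at time $0.8$. From then on $r=6$, and $x=6$ after time $1.8$. The landing point is therefore $(6,1)$, although $(3,1)$ is stable and nearer.
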